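# The least possible bias in estimating similarity and distance from FracMinHash sketches

Claude

*Autonomous unpublished manuscript*

## Abstract

**Motivation** FracMinHash keeps each *k*-mer of a sample with probability $s$. Rahman Hera and Koslicki list unbiased estimators for four metrics, all of which use exact set sizes. For the cosine similarity and others, they prove concentration bounds instead. We ask how small the bias can be made from the sketches alone.

**Theoretical contributions** Assume a fully random hash function and a known lower bound $n$ on the sizes of both sets. As $s\to0$ and $sn\to\infty$, we prove that the least worst-case bias of an estimator with values in $[-3,3]$ is
$$\exp\left(-\left(\tfrac{\pi^2}{2}+o(1)\right)sn\right).$$
The constant is the same for the cosine, Jaccard, containment, Sørensen, Bray-Curtis, second Kulczynski and Whittaker measures. Any larger constant forces the estimator to take exponentially large values. For four of these measures, we also find the exact exponent at every fixed $s<1/2$: it is $\pi n\tan\frac{\pi s}{2(1-s)}$. Bounded unbiased estimators exist if and only if $s\ge1/2$.

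**Practical implications** Our explicit estimators approach the optimal exponent and stay close to the usual plug-in estimate. If the sizes of both sets are stored, six of the seven measures have simple unbiased estimators. The Jaccard index is the exception: for $s<1/96$, every unbiased estimator has exponentially large worst-case variance.

**Keywords** Sketching, FracMinHash, Similarity, Bias, Lower bound

## Introduction

Comparing large collections of genomes and metagenomes is made practical by sketching their *k*-mer sets. FracMinHash [3], which descends from the sampling schemes of Broder [4], retains the hash values that fall in a fixed fraction $s$ of the hash range. A similarity is then usually estimated by evaluating it on the two sketches. The random error of this *plug-in* estimate can be reduced by averaging over hash seeds, but its bias cannot.

The bias was first analyzed in [2]. For the containment and Jaccard indices, the plug-in estimate has relative bias $(1-s)^{|A|}$ and $(1-s)^{|A\cup B|}$, respectively. It can be removed if these sizes are known, but a sketch does not record them. Rahman Hera and Koslicki [1] extended the correction to the second Kulczynski index and the Whittaker distance. They regarded unbiased estimation of the remaining metrics, including the cosine similarity, as intractable, and proved tail bounds for the plug-in estimate. For related sampling schemes, Martínez, Viola and Wang [5] showed that plug-in estimates of such metrics are asymptotically unbiased. We know of no earlier lower bound on the bias that covers all bounded estimators based on FracMinHash sketches.

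In this paper, we prove such a bound and match it. For small $s$ and sets of size at least $n$, the known bias $e^{-sn}$ of the containment and Jaccard estimates can be lowered to about $e^{-4.93\,sn}$. The cosine similarity can be estimated with the same bias. No bounded estimator achieves a better exponent, even if the sets are promised to share $n$ elements.

The closest methods come from the problem of estimating the unseen. Goodman [6] observed that unbiased inversion of a sample can have enormous variance. Good and Toulmin [7] extrapolated to a sample of twice the size, and Orlitsky, Suresh and Wu [8] went further by smoothing. Moitra and Saks [9], Polyanskiy, Suresh and Wu [10], and Polyanskiy and Wu [11] dualized such problems into questions about analytic functions on two tangent disks. We borrow this duality, and a threshold at $1/2$ already appears in their problems. Their rates are polynomial in the sample size, and the upper bounds come from the three-lines theorem.

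Our problem differs because the promise on the set sizes forces the dual function to have a zero of order $n$. The resulting extremal problem is solved by a ratio of two sines, which is the source of the constant $\pi^2/2$. We also use two classical devices: Carleman's extrapolation formula [12], and the replacement of a Riesz measure by point masses (see [13]).

## Preliminaries

**Sketches and estimators** Let $\Omega$ be an infinite universe, and let $h:\Omega\to[0,1]$ have independent uniform values. For $0<s<1$, put $\mathbf{FRAC}_s(A)=\{h(a):a\in A,\ h(a)\le s\}$. For finite non-empty sets $A$ and $B$, write
$$t=|A\cap B|,\qquad u=|A\setminus B|,\qquad v=|B\setminus A|.$$
Let $X,Y,Z$ be the corresponding counts for the two sketches. They are independent, with laws $\mathrm{Bin}(t,s)$, $\mathrm{Bin}(u,s)$ and $\mathrm{Bin}(v,s)$.

An *estimator* is a possibly randomized function of the two sketches. It may depend on $s$, on the metric, and on a parameter $n$. Given $(X,Y,Z)$, the retained values are independent and uniform on $[0,s]$, whatever the sets are. Averaging over them preserves the mean and any bound on the values, and does not increase the variance. We may therefore assume that an estimator is a function $T(X,Y,Z)$. Its *bias* for a similarity $S$ is $|E[T]-S|$.

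**Tversky mixtures** We call $S$ a *Tversky mixture*, after [14], if
$$S(A,B)=\int\frac{t}{t+\alpha u+\beta v}\,d\nu(\alpha,\beta)$$
for a probability measure $\nu$ on the triangle $\{\alpha\le1,\ \beta\le1,\ \alpha+\beta\ge1\}$. It is a *corner mixture* if $\nu$ is supported on the three vertices. Table 1 gives the examples. Its last row follows from the identity
$$\frac2\pi\int_0^{\pi/2}\frac{d\xi}{|A|\cos^2\xi+|B|\sin^2\xi}=\frac1{\sqrt{|A||B|}}.$$

**Table 1** Similarity measures as Tversky mixtures

| Metric | Law of $(\alpha,\beta)$ | Corner mixture |
|---|---|---|
| Jaccard | $(1,1)$ | yes |
| Containment | $(1,0)$ | yes |
| Kulczynski 2 | $(1,0)$ or $(0,1)$, equally likely | yes |
| Sørensen | $(1/2,1/2)$ | no |
| Cosine | $(\cos^2\xi,\sin^2\xi)$, $\xi$ uniform on $[0,\pi/2]$ | no |

The Whittaker and Bray-Curtis measures are one minus the Kulczynski 2 and Sørensen indices. Results on bias and variance therefore carry over to them. Of the eight metrics in [1], only the unbounded first Kulczynski measure is left out.

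We write $S'$ for the plug-in estimate, with $S'=0$ when $X=0$. On the triangle,
$$t+\alpha u+\beta v\ge\min\{|A|,|B|\}.\tag{1}$$

**Two exponents** For $s<1/2$, define
$$\theta=\frac{\pi s}{2(1-s)},\qquad L=\pi n\tan\theta,\qquad L_0=\frac{\pi^2}{2}\,n\ln\frac1{1-s}.$$
Then $L_0\le L$, and both equal $\frac{\pi^2}{2}sn(1+O(s))$ as $s\to0$. On any range $s\le s_0<1/2$, both are within constant factors of $sn$. On such a range, $\tan((1\pm\eta)\theta)/\tan\theta\to1$ uniformly as $\eta\to0$.

## Theoretical Results

Throughout this section, $S$ is a Tversky mixture. The proofs are collected in Section Methods.

### The optimal exponent for bounded estimators

**Theorem 1** *Let $s_0<1/2$ and $0<\epsilon<1$. There are $C,M,\kappa>0$, depending only on $s_0$ and $\epsilon$, such that the following holds for $s\le s_0$ and $sn\ge C$. Suppose an estimator has bias at most $e^{-(1+\epsilon)L}$ on every pair with $|A\cap B|\ge n$ and $|A\cup B|\le Mn$. Then it takes a value larger than $e^{\kappa L}$ in absolute value.*

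*Proof* See Section Proofs of theorems. □

The hard pairs are nested and differ in only $\lceil1/s\rceil$ elements. Theorem 1 needs a universe of only $Mn$ elements.

**Theorem 2** *Let $s_0<1/2$ and $0<\epsilon<1$. There are $C,\kappa>0$, depending only on $s_0$ and $\epsilon$, such that for $s\le s_0$ and $sn\ge C$ there is an explicit estimator $T$ with values in $[-3,3]$ and the following properties.*

1. *If $\min\{|A|,|B|\}\ge n$, then $|E[T]-S|\le S\,e^{-(1-\epsilon)L_0}$. For a corner mixture, $L_0$ can be replaced by $L$.*
2. *If $X=0$, then $T=0$. Otherwise $|T-S'|\le C(1/\ell+e^{-\kappa sn})\,S'$, where $\ell$ is the size of the smaller sketch.*

*Proof* See Section Proofs of theorems. □

By the Chernoff bound, $\ell\ge sn/2$ except with probability $2e^{-sn/8}$. Outside this event, $T=(1+O(1/(sn)))S'$. Tail bounds for the plug-in estimate, such as Theorem 3 of [1], thus transfer to $T$ with this small loss.

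Let $\mathrm{Bias}^*(n,s)$ be the infimum, over estimators with values in $[-3,3]$, of the worst bias on pairs with $\min\{|A|,|B|\}\ge n$. Theorems 1 and 2 give the following.

**Corollary** *As $sn\to\infty$ with $s\le s_0<1/2$,*
$$(1-o(1))L_0\ \le\ \ln\frac1{\mathrm{Bias}^*(n,s)}\ \le\ (1+o(1))L.$$
*For corner mixtures, the middle term equals $(1+o(1))L$. If also $s\to0$, it equals $(\pi^2/2+o(1))sn$ for every Tversky mixture.*

**Table 2** Exponents of the bias, divided by $n$

| $s$ | Plug-in containment [2] | $L_0/n$ | $L/n$ |
|---|---|---|---|
| 0.001 | 0.001001 | 0.004937 | 0.004940 |
| 0.01 | 0.01005 | 0.04960 | 0.04985 |
| 0.1 | 0.1054 | 0.5199 | 0.5539 |
| 0.4 | 0.5108 | 2.521 | 5.441 |

### The smallest scale factor for a prescribed bias

Suppose the tolerable bias $\delta$ tends to zero, with $\ln(1/\delta)=o(n)$. By the corollary, the smallest scale factor at which an estimator with values in $[-3,3]$ meets this tolerance is
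$$s=\left(\frac{2}{\pi^2}+o(1)\right)\frac{\ln(1/\delta)}{n}.$$
This is about one fifth of what the plug-in containment estimate needs.

### Estimators with unbounded values

An estimator could take huge values rarely enough to keep its variance small. For $s\le1/10$, this improves the exponent by at most 40%.

**Theorem 3** *There is an absolute constant $C$ such that the following holds for $s\le1/10$ and $sn\ge C$. If an estimator has bias at most $e^{-1.4L}$ on every pair with $|A\cap B|\ge n$, then its variance exceeds $e^{L/30}$ on one such pair. For any $s_0<1/2$, the same holds for $s\le s_0$, with $C$ and $1.4$ replaced by constants depending on $s_0$.*

**Theorem 4** *For every $0<s<1$, there is an explicit estimator that is unbiased on all pairs. If $s\ge1/2$, its values lie in $[-2,2]$. If $s<1/2$, every estimator that is unbiased on all pairs has unbounded variance.*

*Proof* See Section Proofs of theorems. □

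### When the set sizes are stored

Suppose the estimator is also given $|A|$ and $|B|$. Substituting $X/s$ for $t$ then gives an unbiased estimator of each metric that is linear in $t$. This covers six of our seven metrics, including the cosine similarity. It does not cover the Jaccard index, for which the estimator in [1, Table 2] uses $|A\cup B|$.

**Theorem 5** *Let $n\ge1$. Suppose an estimator of the Jaccard index is unbiased on every pair with $|A|=|B|=n$. Then its variance is at least $4(96s)^{-n}-1$ on one such pair.*

*Proof* See Section Proofs of theorems. □

At the common setting $s=1/1000$, this variance exceeds $10^n$.

## Methods

### A function on a strip

Write $p=\pi/2$ and $z=x+iy$. For $0<\phi<p$, define
$$w(z)=\frac{z-\phi}{z+\phi},\qquad H(z)=\frac{\sin(z-\phi)}{\sin(z+\phi)}.$$
The map $w$ takes the half-plane $x>0$ onto the unit disk. On the strip $0\le x\le p$, the quotient $H/w$ is holomorphic, and it is bounded above and away from zero. From
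$$|H(z)|^2=\frac{\cosh2y-\cos2(x-\phi)}{\cosh2y-\cos2(x+\phi)}$$
we see that $|H|\le1$ on the strip, with equality on both edges. We also obtain
$$\partial_x\ln|H|\,\Big|_{x=p}=\frac{2\sin2\phi}{\cosh2y+\cos2\phi}\le2\tan\phi,\tag{2}$$
$$\ln H(p-d)=-2\operatorname{artanh}(\tan\phi\tan d)\qquad(0<d<p-\phi).\tag{3}$$

### Signed weights for the lower bounds

The next lemma assigns signed weights to the intersection sizes $t\ge n$. The weights nearly cancel in the law of the sketch, but they cancel less in the similarity.

**Lemma 1** *Fix $0<\eta\le1$, $\phi_0<p$ and $0<d_1<d_2<p-\phi_0$. Suppose that $s<1/2$, $\phi:=(1+\eta)\theta\le\phi_0$, and $\gamma\ge\max\{1,\pi n\tan\phi\}$. Put*
$$\rho=\frac1{1+\eta s},\qquad m=\lceil1/s\rceil,\qquad \Gamma=\min_{d_1\le d\le d_2}\left(\frac{\gamma d}{p}-2n\operatorname{artanh}(\tan\phi\tan d)\right).$$
*There are real numbers $a_t$, $t\ge n$, with the following properties, where $c,C>0$ depend only on $\eta,\phi_0,d_1,d_2$.*

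- *(a) $\sum_{t\ge n+N}|a_t|\le C\sqrt\gamma\,\rho^N$ for all integers $N\ge0$.*
- *(b) The numbers $\tilde a_k=\sum_ta_t\Pr[\mathrm{Bin}(t,s)=k]$ satisfy $|\tilde a_k|\le C\gamma e^{-\gamma}(1+\eta)^{-k}$.*
- *(c) The sum $\sum_ta_t\frac{\alpha m}{t+\alpha m}$ is nonnegative for $0\le\alpha\le1$. It is at least $ce^{\Gamma-\gamma}$ for $1/2\le\alpha\le1$.*

*Proof* Note that $\pi s/2\le\phi\le2\pi s$.

**Step 1: a potential.** Define
$$U(z)=\begin{cases}n\ln|H(z)|-\gamma x/p,&0\le x\le p,\\-\gamma,&x\ge p.\end{cases}$$
The function $V=U-n\ln|w|$ is bounded and continuous on $x\ge0$. It vanishes on $x=0$ and is harmonic off the line $x=p$. By (2), $\partial_xV$ jumps across this line by
$$j(y)=\frac\gamma p-\frac{2n\sin2\phi}{\cosh2y+\cos2\phi}\ \in\ [0,\gamma/p].$$
The inequality $j\ge0$ is where we use $\gamma\ge\pi n\tan\phi$. Hence the distributional Laplacian of $V$ is $2\pi\sigma$, where $\sigma$ is the positive measure $j(y)\,dy/(2\pi)$ on the line.

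The Green function of the half-plane with pole $p+i\xi$ is
$$g(z,\xi)=\frac12\ln\frac{(x+p)^2+(y-\xi)^2}{(x-p)^2+(y-\xi)^2},\qquad\text{and}\qquad\int_{\mathbb R}g(z,\xi)\,d\xi=2\pi\min\{x,p\}.$$
So $P(z)=\int g(z,\xi)\,d\sigma(\xi)$ satisfies $0\le P\le(\gamma/p)\min\{x,p\}$. The sum $V+P$ is bounded and harmonic on the half-plane, with boundary values zero. Therefore $V=-P$.

**Step 2: an analytic function.** For $k\ge1$, choose $y_k>0$ with $\sigma([0,y_k])=k-\frac12$. These points grow at least linearly in $k$, so
$$G(z)=\prod_{k\ge1}\frac{(z-p)^2+y_k^2}{(z+p)^2+y_k^2}$$
converges locally uniformly on $x>0$. We have $|G|\le1$, and $G>0$ on the positive real axis. Moreover, $-\ln|G(z)|$ is the sum of $g(z,\cdot)$ over the points $\pm y_k$.

The number of these points in any interval differs from its $\sigma$-measure by at most one. The superlevel sets of $g(z,\cdot)$ are intervals. Integrating over the levels gives
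$$\big|\ln|G(z)|+P(z)\big|\le\max_\xi g(z,\xi)=\ln\frac{x+p}{|x-p|}\qquad(x\ne p).\tag{4}$$
Regard $G$ as a function of $w$ on the unit disk, and put $F(w)=w^nG$. Since $V=-P$, (4) says that
$$\big|\ln|F(w(z))|-U(z)\big|\le\ln\frac{x+p}{|x-p|}.\tag{5}$$
Define the weights by $\sum_{t\ge n}a_tw^t=F(\rho w)$.

**Step 3: proof of (a).** Write $G=\sum_kG_kw^k$. Parseval's identity gives $\sum_kG_k^2\le1$. By (4) at $z=\phi$,
$$\ln\frac1{G_0}\le\frac{\gamma\phi}p+\frac{2\phi}{p-\phi}\le C\gamma s.$$
Thus $\sum_{k\ge1}G_k^2\le1-G_0^2\le C\gamma s$. Since $a_{n+k}=G_k\rho^{n+k}$ and $1-\rho^2\ge\eta s/2$, the Cauchy-Schwarz inequality gives (a).

**Step 4: proof of (b).** We have $\sum_k\tilde a_k\zeta^k=F(\rho(1-s+s\zeta))$. For $|\zeta|<1+\eta$, the argument of $F$ lies in the disk with diameter $(w_0,1)$, where $w_0=\rho(1-2s-\eta s)$. Since
$$\phi\,\frac{1+w_0}{1-w_0}=\phi\,\frac{1-s}{(1+\eta)s}=p,$$
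this disk is the image of $x>p$.

On the line $x=p-1/\gamma$, we have $U\le-\gamma+1/p$, so (5) gives $|F|\le C\gamma e^{-\gamma}$. As $F$ is bounded, the maximum principle extends this bound to the right of the line. Cauchy's coefficient estimates give (b).

**Step 5: proof of (c).** For $\alpha>0$, the sum equals $\alpha m\int_0^1w^{\alpha m-1}F(\rho w)\,dw$. This is nonnegative because $F\ge0$ on $[0,1)$. For $\alpha\ge1/2$, it is at least
$$\frac m2\int_0^\rho w^mF(w)\,dw.$$
Restrict this integral to $w=w(z)$ with $p-d_2\le z\le p-d_1$. These points lie in $(0,w_0)\subset(0,\rho)$, and three bounds hold there:

- $dw/dz=2\phi/(z+\phi)^2\ge s/\pi$.
- $w^m\ge\exp(-2m\phi/(z-\phi))\ge c$, because $m\phi\le4\pi$.
- $F\ge(d_1/\pi)e^{\Gamma-\gamma}$, by (3) and (5).

Since $ms\ge1$, (c) follows. □

### An extrapolation formula for the upper bounds

**Lemma 2** *Fix $0<z_1<p$. Let $Q$ be a continuous function on the two edges of the strip, except possibly at $0$, and let it also be defined at $z_1$. Suppose that $Q(\bar z)=\overline{Q(z)}$, that $|Q|=1$ on $x=0$, that $|Q|=e^\Lambda$ on $x=p$, and that $|Q(z_1)|\ge e^\Lambda/\delta$. On the line $x=p$, define the complex measure*
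$$d\mu=\frac1{2\pi}\,\frac{Q(z)}{Q(z_1)}\left(\frac{1+z_1}{1+z}\right)^2\frac{dy}{z-z_1}.$$
*Its total mass $\mu_0$ is real, and $\int|z|\,|d\mu|\le C\delta$. Suppose that $|f|\le1$ on $x=0$, and that $fQ$ extends to a bounded holomorphic function in the strip, continuous up to the edges except possibly at $0$. Then*
$$\left|f(z_1)-\int f\,d\mu\right|\le C\delta e^{-\Lambda}.$$
*Here $C$ depends only on $z_1$.*

*Proof* Conjugate symmetry makes $\mu_0$ real. The density of $\mu$ is $O(\delta|z|^{-3})$, which gives the moment bound. Apply Cauchy's formula on the strip to
$$\frac{f(z)Q(z)}{Q(z_1)}\left(\frac{1+z_1}{1+z}\right)^2$$
at the point $z_1$. The horizontal sides and a small detour around $0$ contribute nothing in the limit. The right edge contributes $\int f\,d\mu$. The left edge contributes at most $C/|Q(z_1)|$ in absolute value. □

### Proofs of theorems

**Proof of Theorem 1** Since $\alpha+\beta\ge1$, we may assume that $\nu(\alpha\ge1/2)\ge1/2$, exchanging $A$ and $B$ if necessary. Consider the pairs with $u=m$, $v=0$ and $t\ge n$. Let $S_t$ be their similarity, so that
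$$1-S_t=\int\frac{\alpha m}{t+\alpha m}\,d\nu.$$
Given $T$, put $f(k)=1-E[T(k,Y,0)]$ and $\Delta_t=E_t[T]-S_t$. Then $1-S_t=E_t[f(X)]+\Delta_t$. Multiply by $a_t$ and sum over $t$. Lemma 1 gives
$$ce^{\Gamma-\gamma}\le C\gamma e^{-\gamma}\sum_k\frac{|f(k)|}{(1+\eta)^k}+\sum_t|a_t||\Delta_t|.\tag{6}$$
The sums may be interchanged whenever $\sup_tE_t|T|<\infty$.

Take $\gamma=(1+\epsilon)L$. Choose $\eta$ and $\phi_0<p$ so that $\phi\le\phi_0$ and $\tan\phi\le(1+\epsilon/3)\tan\theta$ for all $s\le s_0$. Choose $d_2<p-\phi_0$ so that
$$\operatorname{artanh}(a\tan d)\le(1+\epsilon/3)\,ad\qquad(0\le a\le\tan\phi_0,\ 0\le d\le d_2),$$
and let $d_1=d_2/2$. Since $2n\tan\theta=L/p$,
$$\Gamma\ge\left(1+\epsilon-(1+\epsilon/3)^2\right)\frac{d_1L}p\ge2\kappa L,\qquad\text{where }\kappa=\frac{\epsilon d_1}{9p}.$$

Let $N=\lceil\gamma/\ln(1/\rho)\rceil$. Then $\rho^N\le e^{-\gamma}$, and $n+N+m\le Mn$ for a constant $M$. By hypothesis, $|\Delta_t|\le e^{-\gamma}$ for $t<n+N$.

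Suppose that $|T|\le K:=e^{\kappa L}$. Then $|f(k)|\le2K$ and $|\Delta_t|\le2K$ for all $k$ and $t$. Split the last sum in (6) at $n+N$ and apply Lemma 1(a) to both parts. This gives $ce^{2\kappa L}\le C\gamma K$, which is false when $sn$ is large. □

**Proof of Theorem 2** Choose $b\in[1/2,1)$ so that $b\ge1-\epsilon$ and $\tan(b\theta)\ge(1-\epsilon)\tan\theta$ for all $s\le s_0$. Put $z_1=(1+b)p/2$ and $d=p-z_1$.

It suffices to treat one pair $(\alpha,\beta)$ with uniform constants, and then to average the estimators over $\nu$. Put
$$N=t+\alpha u+\beta v,\qquad W=X+\alpha Y+\beta Z,\qquad R=X/W.$$
By (1), $N\ge n$ and $W\ge\ell$.

We will construct a number $\Lambda$, a function $Q$, and statistics $R_z$ for $z=z_1$ and for $\operatorname{Re}z=p$. The statistics vanish when $X=0$, and satisfy $R_{\bar z}=\overline{R_z}$. They have the following two properties.

- **(I)** $E[R_z]=\frac tN(1-f(z))$, where $f$ and $Q$ satisfy Lemma 2 with $\delta=\exp(-\Lambda(\tan d-d)/p)$. The function $Q$ does not depend on the sets.
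- **(II)** For $X\ge1$, we have $|R_{z_1}|\le2$ and $|R_{z_1}-R|\le CR/W$. Also, $|R_z|\le CR|z|$ on $x=p$.

Given these, define the real-valued estimator
$$T=\frac{R_{z_1}-\int R_z\,d\mu}{1-\mu_0}.$$
By (I),
$$E[T]=\frac tN\left(1-\frac{f(z_1)-\int f\,d\mu}{1-\mu_0}\right).$$
In both constructions $\Lambda\ge c\,sn$, so $\delta\le e^{-\kappa sn}$. For large $sn$, Lemma 2 bounds the relative bias by $e^{-\Lambda}$. By (II), $|T|\le3$ and $|T-R|\le CR(1/W+\delta)$. It remains to give the constructions, with $\Lambda\ge(1-\epsilon)L$ at the corners and $\Lambda\ge(1-\epsilon)L_0$ in general.

*Corners.* Here $N$ is an integer, $W\sim\mathrm{Bin}(N,s)$, and $E[X\mid W]=Wt/N$. Use $w$ and $H$ with $\phi=b\theta$, and put
$$\zeta(z)=\frac{w(z)-(1-s)}s=\frac{z/b-\pi-\theta}{z/b+\theta},\qquad R_z=R\left(1-\zeta(z)^W\right).$$
Since $E[\zeta^W]=w^N$, the mean of $R_z$ is as in (I), with $f=w^N$. Let
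$$Q(z)=H(z)^{-n}e^{2nz\tan\phi},\qquad\Lambda=\pi n\tan\phi\ge(1-\epsilon)L.$$
The product $fQ$ is bounded and holomorphic because $N\ge n$. By (3) and the inequality $\operatorname{artanh}a\ge a$,
$$\ln Q(z_1)\ge\Lambda+2n\tan\phi\,(\tan d-d).$$
This proves (I). On $x=p$ we have $|\zeta|\le1$, and the formula for $\zeta$ gives $|\zeta(z_1)|\le1-2(1-b)/5$. This proves (II).

*General $(\alpha,\beta)$.* Put $r=\ln\frac1{1-s}$ and
$$\psi(\tau)=\frac{e^{-r\tau}-(1-s)}s=\frac{e^{r(1-\tau)}-1}{e^r-1}.$$
The second form is a power series in $1-\tau$ with no constant term, whose coefficients are nonnegative and sum to one. Hence $|\psi(\tau)|\le|1-\tau|$ whenever $|1-\tau|\le1$. Also $|\psi'|\le r/s\le2$ on $\operatorname{Re}\tau\ge0$.

Integrating along a segment, define
$$D_\tau=-\int_0^\tau\frac{d}{d\xi}\left[\psi(\xi)^X\right]\psi(\alpha\xi)^Y\psi(\beta\xi)^Z\,d\xi.\tag{7}$$
We have $E[\psi(\xi)^X]=e^{-r\xi t}$, and likewise for $Y$ and $Z$. Independence gives
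$$E[D_\tau]=\frac tN\left(1-e^{-r\tau N}\right).\tag{8}$$
Now take
$$R_z=D_{\pi b/z},\qquad f(z)=e^{-\pi brN/z},\qquad Q(z)=e^{\pi brn(\cot z+z)},\qquad\Lambda=bL_0.$$
The cotangent is purely imaginary on both edges, and $\cot z_1=\tan d$. This gives the required moduli of $Q$. The product $fQ$ is bounded because $N\ge n$, $\operatorname{Re}(1/z)\ge0$, and $\cot z-1/z$ is bounded on the strip. This proves (I).

For (II), let $X\ge1$ and $\tau_1=\pi b/z_1=4b/(1+b)\in(1,2)$. We estimate (7) in three ranges.

First consider $[0,1]$, where $\psi$ decreases from $1$ to $0$. It is log-concave there, because $-\psi'/\psi=r/(1-e^{-r(1-\xi)})$ increases. Thus $\psi(a\xi)\ge\psi(\xi)^a$ for $0\le a\le1$, and $\psi(\xi)\le e^{-r\xi/s}$. Substituting these bounds and $|\psi'|\le r/s$ in (7) gives
$$\frac XW\le D_1\le\min\left\{1,\frac X{W-1}\right\}.$$
Considering $W\ge2$ and $W<2$ separately, we get $0\le D_1-R\le2R/W$.

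Next let $1\le\xi\le\tau_1$ and $0\le a\le1$. Then $|\psi(a\xi)|\le|1-a\xi|\le e^{-(2-\tau_1)a}$, so
$$|D_{\tau_1}-D_1|\le2Xe^{-(2-\tau_1)(W-1)}\le CR/W.$$
This difference is also at most the variation of $\psi^X$ on $[1,\tau_1]$, which is at most one. Hence $|D_{\tau_1}|\le2$.

Finally, let $\operatorname{Re}z=p$ and $\tau=\pi b/z$, so that $|\tau|^2=2b\operatorname{Re}\tau$. For $0\le a\le1$, we have $|1-a\tau|^2\le1-2a(1-b)\operatorname{Re}\tau$. Therefore $|\psi(a\tau)|\le e^{-a(1-b)\operatorname{Re}\tau}$, and
$$|D_\tau|\le2X|\tau|\int_0^1e^{-a(1-b)(W-1)\operatorname{Re}\tau}\,da\le CR\,\frac{|\tau|}{\operatorname{Re}\tau}=CR\,\frac{|z|}p.$$
This proves (II). □

**Proof of Theorem 3** Use the pairs and the notation from the proof of Theorem 1. Suppose the variance is at most $e^{L/30}$ on all these pairs. Then $E_t[T^2]\le K^2:=e^{L/30}+4$, so
$$|1-f(k)|^2\,\Pr[\mathrm{Bin}(t,s)=k]\le K^2\qquad(t\ge n).$$
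If $k\le sn$, take $t=n$. The binomial probabilities increase up to $k$, so this probability is at least $(1-s)^n$. If $k>sn$, take $t=\lfloor k/s\rfloor$. Then $k$ is a mode, and Markov's inequality puts mass at least $1/2$ on $\{0,\dots,2k\}$. So the probability is at least $1/(4k+4)$.

Since $(1-s)^{-n/2}\le e^{L/\pi^2}$, both cases give $|f(k)|\le3K\sqrt{k+1}\,e^{L/\pi^2}$. Now (6) becomes
$$ce^{\Gamma-\gamma}\le C\gamma Ke^{L/\pi^2-\gamma}+C\sqrt\gamma\,\sup_t|\Delta_t|.\tag{9}$$

Let $s\le1/10$, so that $\theta\le\pi/18$. Take $\gamma=1.5L$, $d_1=0.59$ and $d_2=0.6$, and choose $\eta$ so that $\tan\phi\le1.001\tan\theta$. The inequality $\operatorname{artanh}a\le a/(1-a^2)$ gives
$$2n\operatorname{artanh}(\tan\phi\tan d_2)\le0.695L/p.$$
Hence $\Gamma\ge(0.885-0.695)L/p>0.12L$, and the left side of (9) is at least $ce^{-1.38L}$. Since $1/60+1/\pi^2<0.118$, both terms on the right are exponentially smaller. This is a contradiction for large $sn$.

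For general $s_0$, fix any admissible $\eta,\phi_0,d_1,d_2$. Then $\Gamma\ge\gamma d_1/p-C'L$ for a constant $C'$. Taking $\gamma$ to be a large constant multiple of $L$ ensures $\Gamma\ge0.12L$. The same contradiction follows if the bias is at most $e^{-\gamma}$. □

**Proof of Theorem 4** Formulas (7) and (8) make sense for every $0<s<1$. On $[0,\infty)$, the function $\psi$ decreases from $1$ towards $-(1-s)/s$, and $\psi'$ is integrable. So $D_\infty$ is finite. By (8), $\int D_\infty\,d\nu$ is unbiased.

If $s\ge1/2$, then $|\psi|\le1$ on $[0,\infty)$. Thus $|D_\infty|$ is at most the variation of $\psi^X$, which is at most $2$. If $s<1/2$, apply Theorem 3 with $s_0=s$ and let $n\to\infty$. □

**Proof of Theorem 5** We use a Cauchy-Schwarz argument in the manner of Barankin [15]. Build the pair from $n$ slots. A *shared* slot holds one element of $A\cap B$. A *split* slot holds one element of $A\setminus B$ and one of $B\setminus A$. Let $P_0$ and $P_1$ be the laws of the contribution to $(X,Y,Z)$ of a shared slot and a split slot.

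With $j$ split slots, the Jaccard index is $2n/(n+j)-1$. Unbiasedness gives
$$\int T\,d(P_0-P_1)^{\otimes n}=\sum_{j=0}^n(-1)^j\binom nj\frac{2n}{n+j}=2n\int_0^1\xi^{n-1}(1-\xi)^n\,d\xi=\frac2{\binom{2n}n}\ge\frac2{4^n}.$$
Let $\bar P=(P_0+P_1)/2$. Separating the empty outcome, the outcome $(1,0,0)$, and the remaining outcomes gives
$$\sum\frac{(P_0-P_1)^2}{\bar P}\le s^2+2s+2(2s-s^2)\le6s.$$
By the Cauchy-Schwarz inequality, $4\cdot16^{-n}\le(6s)^n\int T^2\,d\bar P^{\otimes n}$. The last integral is an average of $E[T^2]$ over pairs with $|A|=|B|=n$. So one such pair has $E[T^2]\ge4(96s)^{-n}$, while its mean lies in $[0,1]$. □

## Discussions

### Conclusions

We determined how far the bias of bounded FracMinHash estimators can be reduced. For small scale factors, seven standard metrics share the optimal exponent $\pi^2sn/2$. The division in [1] between metrics with and without unbiased estimators thus disappears when only sketches are available. When the sizes of both sets are stored, only the Jaccard index remains difficult.

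These results concern bias, and do not reduce the leading random error of a single comparison. They are also specific to sampling at a fixed rate. MinHash, for example, estimates the Jaccard index without bias [4].

### Further improvements

Three gaps remain.

- For the cosine and Sørensen indices at a fixed $s$, we place the exponent only between $L_0$ and $L$. These differ by about 0.05% at $s=1/1000$.
- If only the variance is constrained and $s\le1/10$, our upper limit on the exponent is $1.4L$, and we do not know the exact value.
- We have not computed the constants in the condition $sn\ge C$, and have run no experiments. The sketch size at which the new estimators begin to help is therefore open.
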